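# A Short Convergence Proof for a Resolvent Algorithm for Positive Semidefinite Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Sun, Zhang, and Zhang for their inexact relaxed resolvent algorithm for $VI(S^n_+,F+G)$. Under their monotonicity, Lipschitz, and step size conditions, and with summable errors, convergence follows from a single comparison of two variational inequalities. Only the metric projection and Banach's contraction principle are quoted. The published statement needs two corrections: an exponent must be removed from the bound on the relaxation parameters, and a divergence condition must be added when that bound equals 2. Counterexamples show that neither correction can be omitted. The corrected theorem is proved for any nonempty closed convex set in a real Hilbert space and for a wider range of relaxation parameters.

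## 1. Introduction

Many methods for variational inequalities replace the given problem by a sequence of strongly monotone subproblems (see [1–3]). One way to generate the subproblems is the generalized resolvent $(H+cT)^{-1}$ of Fang and Huang [4]. Sun, Zhang, and Zhang [5] took $H=M(A,B)$ and built an algorithm for $VI(S^n_+,F+G)$ that allows variable step sizes, errors, and relaxation. Their main result [5, Theorem 4.6] asserts its global convergence.

The argument in [5] is long. The resolvent is constructed from the maximal monotonicity of $T=F+\mathcal N(\cdot;S^n_+)$ and a surjectivity theorem for coercive monotone operators. Convergence is then treated along the lines of the generalized proximal point method [2, 3]. This involves cocoercivity of a residual map, boundedness of the iterates, square summability of the residuals, and a limit along a subsequence in the graph of $T$.

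We know of no other proof of that theorem. The closest arguments are the contraction proofs of Fang and Huang [4] and of Zeng, Guu, and Yao [6]; see the summary in [7, Lemmas 1 and 2]. They concern a fixed step size, exact resolvents, and relaxation parameters in $[0,1]$. They also assume that $H+cT$ is surjective, which must be established separately for the present problem. Later results on perturbed Krasnoselskii–Mann iterations [8] and inexact warped resolvents [9] assume that a solution exists. The former keep the relaxation parameters below 1, and the latter use a relative error criterion.

In this paper we work with the variational inequalities directly. One elementary lemma solves both the problem and its subproblems. Adding the two inequalities compares their solutions, and the bound on the relaxation parameters turns this comparison into a scalar recursion. The proof uses no maximal monotonicity, surjectivity theorem, cocoercivity, or compactness, and no lemma of [5].

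The individual tools are known. The existence lemma is the classical projection argument of Lions and Stampacchia [10], and the ratio $q$ in Proposition 3.2 is the contraction constant of [6]. The factor $|1-\rho|+\rho q$ and its threshold $2/(1+q)$ are familiar from Douglas–Rachford splitting [11], and the final recursion is standard for iterations with errors [12]. Our contribution is to show that these tools suffice for the whole theorem, and to determine how its statement must be corrected.

Section 2 lists the assumptions. Section 3 constructs the resolvent and proves the comparison. Section 4 proves convergence and recovers the corrected form of [5, Theorem 4.6]. Section 5, which the proof does not use, shows that the corrections are needed.

## 2. Preliminaries

Let $X\ne\{0\}$ be a real Hilbert space and let $K\subseteq X$ be nonempty, closed, and convex. In [5], $X$ is the space $S^n$ of symmetric matrices with the trace inner product, and $K$ is the positive semidefinite cone $S^n_+$. For $\Phi:K\to X$, the problem $VI(K,\Phi)$ asks for $u\in K$ with

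$$\langle \Phi(u),v-u\rangle\ge0,\qquad \forall v\in K. \tag{2.1}$$

By the definition of the normal cone, which is empty outside $K$, this says $0\in\Phi(u)+\mathcal N(u;K)$.

We quote two facts. First, the metric projection $\Pi_K$ is nonexpansive, and $u=\Pi_K(z)$ if and only if $u\in K$ and $\langle u-z,v-u\rangle\ge0$ for all $v\in K$. Second, a contraction of a nonempty complete metric space into itself has exactly one fixed point.

**Definition 2.1.** A map $\Phi$ is *$\eta$-strongly monotone* if $\langle\Phi(x)-\Phi(y),x-y\rangle\ge\eta\|x-y\|^2$ on its domain. We allow $\eta=0$, which means that $\Phi$ is monotone.

**Assumption 2.2.** *The maps $F:K\to X$, $A,B,G:X\to X$, and $M:X\times X\to X$ have the following properties, where $m\ge0$ and all other constants are positive.*

1. *$F$ is Lipschitz continuous and $m$-strongly monotone.*
2. *There are $\alpha>\beta$ such that, for all $x,y,u\in X$,*
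$$\begin{aligned}\langle M(Ax,u)-M(Ay,u),x-y\rangle&\ge\alpha\|x-y\|^2,\\ \langle M(u,Bx)-M(u,By),x-y\rangle&\ge-\beta\|x-y\|^2.\end{aligned}$$
3. *$M$ has Lipschitz constants $\xi$ and $\zeta$ in its first and second arguments.*
4. *$A$, $B$, and $G$ have Lipschitz constants $\tau$, $t$, and $\gamma$.*
5. *For all $x,y\in X$,*
$$\langle G(x)-G(y),M(Ax,Bx)-M(Ay,By)\rangle\ge s\|x-y\|^2.$$

This is [5, Assumption 4.3], except that $m=0$ is permitted. We take $G$ to be defined on all of $X$, as in [5, Definition 2.1], because the algorithm evaluates it at iterates that may lie outside $K$.

Put

$$H(x)=M(Ax,Bx),\qquad \mu=\alpha-\beta,\qquad \Lambda=\xi\tau+\zeta t.$$

Inserting $M(Ay,Bx)$ between $H(x)$ and $H(y)$ shows that $H$ is $\mu$-strongly monotone and $\Lambda$-Lipschitz. For $c>0$, let $D_c=H-cG$. Expanding the square gives

$$\|D_c(x)-D_c(y)\|^2\le(\Lambda^2-2cs+c^2\gamma^2)\|x-y\|^2.$$

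In particular, the coefficient is nonnegative, and $D_c$ has Lipschitz constant

$$\theta(c)=\sqrt{\Lambda^2-2cs+c^2\gamma^2}. \tag{2.2}$$

**Remark 2.3.** Completing the square in $c$ shows that $\theta(c)<\mu$ is equivalent to

$$s^2>\gamma^2(\Lambda^2-\mu^2),\qquad \Big|c-\frac{s}{\gamma^2}\Big|<\frac{\sqrt{s^2-\gamma^2(\Lambda^2-\mu^2)}}{\gamma^2}. \tag{2.3}$$

This is the step size condition [5, (4.10)].

## 3. The resolvent operator

In this section, we solve the problem and its subproblems and compare their solutions. Write $T=F+\mathcal N(\cdot;K)$ and $J^M_{cT}=(H+cT)^{-1}$.

**Lemma 3.1.** *If $\Phi:K\to X$ is Lipschitz continuous and $\eta$-strongly monotone with $\eta>0$, then $VI(K,\Phi)$ has exactly one solution.*

*Proof.* Let $\ell\ge\eta$ be a Lipschitz constant of $\Phi$, and put $\lambda=\eta/\ell^2$. The solutions are the fixed points of the map $P:K\to K$ given by $P(u)=\Pi_K(u-\lambda\Phi(u))$. This map is a contraction, because

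$$\|P(u)-P(v)\|^2\le(1-2\lambda\eta+\lambda^2\ell^2)\|u-v\|^2=\Big(1-\frac{\eta^2}{\ell^2}\Big)\|u-v\|^2.\qquad\square$$

**Proposition 3.2.** *Let Assumption 2.2 hold, and let $c>0$ satisfy $\theta(c)<\mu$. Then $J^M_{cT}$ is single-valued and defined on all of $X$, the problem $VI(K,F+G)$ has a unique solution $x^*$, and*

$$\|J^M_{cT}(D_c(x))-x^*\|\le q\,\|x-x^*\|\quad\forall x\in X,\qquad\text{where } q=\frac{\theta(c)}{\mu+cm}. \tag{3.1}$$

*Proof.* The map $\Phi=H+cF$ is Lipschitz and $(\mu+cm)$-strongly monotone on $K$. The inclusion $z\in(H+cT)(y)$ says that $y$ solves $VI(K,\Phi-z)$, so Lemma 3.1 gives the first assertion. It also gives the second, since $c(F+G)=\Phi-D_c$ is Lipschitz and $(\mu-\theta(c))$-strongly monotone.

Let $y=J^M_{cT}(D_c(x))$. Testing the inequality for $y$ at $x^*$, and the inequality for $x^*$ at $y$, we get

$$\langle\Phi(y)-D_c(x),x^*-y\rangle\ge0,\qquad \langle\Phi(x^*)-D_c(x^*),y-x^*\rangle\ge0.$$

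Their sum is the middle inequality in

$$\begin{aligned}(\mu+cm)\|y-x^*\|^2&\le\langle\Phi(y)-\Phi(x^*),y-x^*\rangle\\&\le\langle D_c(x)-D_c(x^*),y-x^*\rangle\\&\le\theta(c)\|x-x^*\|\,\|y-x^*\|.\end{aligned}$$

This proves (3.1). $\square$

## 4. Convergence of the algorithm

The following is [5, Algorithm 4.5].

**Algorithm 4.1**

*Data.* A point $x^0\in X$ and parameters $c_k>0$, $\varepsilon_k\ge0$, $\rho_k>0$. Start with $k=0$.

*Step 1.* Stop if $x^k$ solves $VI(K,F+G)$.

*Step 2.* Choose $w^k$ within distance $\varepsilon_k$ of $J^M_{c_kT}\big(H(x^k)-c_kG(x^k)\big)$.

*Step 3.* Put $x^{k+1}=(1-\rho_k)x^k+\rho_kw^k$, increase $k$ by one, and return to Step 1.

A run that stops has found a solution, so we consider only infinite runs. Write

$$\theta_k=\theta(c_k),\qquad \delta_k=\min\{\rho_k,2-\rho_k\}=1-|1-\rho_k|.$$

**Theorem 4.2.** *Let Assumption 2.2 hold, and let $\theta_k<\mu$ for every $k$. Suppose that one of the following conditions holds:*

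*(a) there is a constant $R$ with $\rho_k\le R\le2(1-\theta_k/\mu)$ for every $k$;*

*(b) $m>0$, $\underline c:=\inf_kc_k>0$, and $\rho_k\le2\mu/(\mu+\theta_k)$ for every $k$.*

*If $\sum_k\varepsilon_k<\infty$ and $\sum_k\delta_k=\infty$, then Algorithm 4.1 is well defined, and $\{x^k\}$ converges in norm to the unique solution $x^*$ of $VI(K,F+G)$.*

*Proof.* Proposition 3.2 provides the resolvents and $x^*$. Either condition implies $\rho_k\le2$, so $0\le\delta_k\le1$. Put $q_k=\theta_k/(\mu+c_km)$. We first find $\sigma\in[0,1)$ such that

$$\rho_kq_k\le\sigma\delta_k,\qquad\forall k. \tag{4.1}$$

Under (a), we have $q_k\le1-R/2$. If $R=2$, take $\sigma=0$. Otherwise take $\sigma=\max\{1-R/2,R/2\}$, which works because

$$\rho_kq_k\le\Big(1-\frac R2\Big)\rho_k\qquad\text{and}\qquad \rho_kq_k\le R\Big(1-\frac R2\Big)\le\frac R2(2-\rho_k).$$

Under (b), we have $\rho_k\theta_k\le\mu\rho_k$ and $\rho_k\theta_k\le\mu(2-\rho_k)$, so take $\sigma=\mu/(\mu+\underline c\,m)$.

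Now let $e_k=\|x^k-x^*\|$. By (3.1), $\|w^k-x^*\|\le q_ke_k+\varepsilon_k$. The triangle inequality and (4.1) give

$$e_{k+1}\le(1-\delta_k)e_k+\rho_k(q_ke_k+\varepsilon_k)\le\big(1-(1-\sigma)\delta_k\big)e_k+2\varepsilon_k. \tag{4.2}$$

The last coefficient of $e_k$ lies in $[0,1]$. Hence, for $k>j$,

$$e_k\le e_j\exp\Big(-(1-\sigma)\sum_{i=j}^{k-1}\delta_i\Big)+2\sum_{i\ge j}\varepsilon_i.$$

Letting $k\to\infty$ and then $j\to\infty$ gives $e_k\to0$. $\square$

We now compare this with [5, Theorem 4.6]. Its opening reference to "Algorithm 4.5" is read as Assumption 4.3 of that paper, where its constants are defined. It assumes $\rho_k\in[R_m,R_M]$ with $0<R_m\le R_M\le p\widetilde L$ for all $p\ge2$, which means $R_M\le2\widetilde L$. Two different expressions are called $\widetilde L$ there:

$$L_k=\frac{\mu-\theta_k}{\mu+3\theta_k},\qquad L_k'=\frac{\mu-\theta_k}{(\mu+3\theta_k)^2}. \tag{4.3}$$

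The first is derived in [5, (4.15)] and used in the proof. The second is printed in [5, (4.11)], and the statement is false with it (Example 5.1). The corrected statement is as follows.

**Corollary 4.3** ([5, Theorem 4.6], corrected). *Let Assumption 2.2 hold, let every $c_k$ satisfy (2.3), and let $\sum_k\varepsilon_k<\infty$. Suppose that*

$$0<R_m\le\rho_k\le R_M\le2L_k,\qquad\forall k.$$

*In the extreme case $R_M=2$, which forces $\theta_k=0$ for every $k$, suppose also that $\sum_k(2-\rho_k)=\infty$. Then, for every $x^0$, Algorithm 4.1 converges in norm to the unique solution of $VI(K,F+G)$.*

*Proof.* Remark 2.3 gives $\theta_k<\mu$. Since $L_k\le1-\theta_k/\mu$, condition (a) holds with $R=R_M$. The series $\sum_k(2-\rho_k)$ diverges whether $R_M<2$ or $R_M=2$. So does $\sum_k\delta_k$, because $\delta_k\ge\rho_k(2-\rho_k)/2\ge R_m(2-\rho_k)/2$. $\square$

The corollary needs neither strong monotonicity of $F$ nor a positive lower bound on $c_k$. The separate hypotheses of boundedness, coercivity, and semicontinuity of $M$ in [5] are not used.

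**Remark 4.4.** If $\delta_k\ge\delta>0$ and $\varepsilon_k=0$ in Theorem 4.2, then (4.2) gives the linear rate $e_k\le(1-(1-\sigma)\delta)^ke_0$.

## 5. Choosing the relaxation parameters

This section shows that both corrections are needed. It also shows that the bound in Theorem 4.2(b) cannot be replaced by any larger function of $\mu$ and $\theta_k$ alone.

**Example 5.1.** Take $n=1$, so that $X=\mathbb R$ and $K=[0,\infty)$. Fix $0\le\theta<\mu$ and $b>0$, put $h=\mu+2b$, and define

$$M(u,v)=u+v,\qquad Ax=(\mu+b)x,\qquad Bx=bx,$$
$$F(x)=b(x-1),\qquad G(x)=(h+\theta)(x-1).$$

Assumption 2.2 holds with

$$\alpha=\tau=\mu+b,\qquad \beta=t=m=b,\qquad \xi=\zeta=1,\qquad \gamma=h+\theta,\qquad s=h(h+\theta).$$

The map $H(x)=hx$ is continuous, coercive, and bounded on bounded sets, so all the hypotheses of [5] on the operators are met. The solution is $x^*=1$.

Choose $c_k=1$, $\varepsilon_k=0$, and $\rho_k=\rho$. Then $\Lambda=h$ and $\theta_k=\theta$, so (2.3) holds. The subproblem at $x$ has the operator $y\mapsto(h+b)(y-1)+\theta(x-1)$. Its solution is $\max\{0,1-\lambda(x-1)\}$, where $\lambda=\theta/(\mu+3b)<1$. Therefore $u_k=x^k-1$ satisfies

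$$u_{k+1}=-(\rho-1)u_k-\rho\min\{1,\lambda u_k\}. \tag{5.1}$$

Suppose that $\rho>2\mu/(\mu+\theta)$. Then $\rho>1$, and we can choose $b$ so small that $\rho(1+\lambda)>2$. Start with $u_0\ne0$. By (5.1), the numbers $u_k$ are nonzero and alternate in sign. Whenever $|u_k|\le1$,

$$|u_{k+1}|=\big(\rho(1+\lambda)-1\big)|u_k|>|u_k|.$$

Thus $\{x^k\}$ does not converge to the solution.

For instance, take $\mu=1/50$, $\theta=1/100$, and $\rho=R_m=R_M=3/2$. Here $L_k'=4$, so the printed hypotheses of [5, Theorem 4.6] hold, and moreover $\sum_k\delta_k=\infty$. But $\rho>4/3=2\mu/(\mu+\theta)$, so the conclusion fails for small $b$.

Finally, take $\mu=1$, $\theta=0$, and $\rho=R_m=R_M=2$. Now $L_k=L_k'=1$, and (5.1) reads $u_{k+1}=-u_k$. So the case $R_M=2$ needs an extra condition with either constant.

**Remark 5.2.** Theorem 4.2 also covers the printed constant for every pair $(\mu,\theta_k)$ at which that constant is valid. Assume $m>0$ and $\inf_kc_k>0$, as in [5]. The bound $R_M\le2L_k'$ implies condition (b) whenever

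$$L_k'\le\frac{\mu}{\mu+\theta_k},\qquad\forall k, \tag{5.2}$$

and in particular whenever $\mu\ge1$. If a pair $(\mu,\theta)$ violates (5.2), then Example 5.1 with $\rho=2L_k'$ is a counterexample for that pair.

**Remark 5.3.** The condition $\sum_k\delta_k=\infty$ cannot be weakened for any problem covered by Theorem 4.2. Suppose that (a) or (b) holds but $\sum_k\delta_k<\infty$, and choose $j$ with $\delta_k<1/2$ for $k\ge j$. Take $x^0\ne x^*$. For $k<j$, take $\varepsilon_k=1$ and choose $w^k$ so that $x^{k+1}\ne x^*$. For $k\ge j$, take $\varepsilon_k=0$. The reverse triangle inequality, (3.1), and (4.1) give

$$e_{k+1}\ge(1-\delta_k-\rho_kq_k)e_k\ge(1-2\delta_k)e_k,\qquad k\ge j.$$

Since $\prod_{k\ge j}(1-2\delta_k)>0$, the iterates stay away from $x^*$. As $\delta_k\le2-\rho_k$, the condition added in Corollary 4.3 is therefore necessary as well as sufficient for all runs with summable errors to converge to the solution.
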